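\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}_N}
\newcommand{\E}{\mathcal{E}}
\newcommand{\nt}[1]{\|#1\|_{\Theta}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{Semiglobal Nash Equilibrium Seeking with Extended State Observers: A Short Proof in Observer Coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short convergence proof for a distributed Nash equilibrium seeking strategy of Ye, in which first-order players cancel unmodeled dynamics and disturbances with an observer based on the Robust Integral of the Sign of the Error (RISE). We assume $C^2$ costs with a strongly monotone pseudo-gradient, an undirected connected graph, $C^1$ unmodeled terms, and $C^2$ disturbances with bounded first and second derivatives. For any prescribed bound on the initial errors, all sufficiently large gains, chosen in order, then steer the actions to the equilibrium. The proof writes the closed loop in terms of the estimated actions and divides each observer's energy by its signum gain. One differential inequality results, on a region fixed before any gain is tuned. The prescribed bound must cover the initial action error, which the original statement omits; an example shows that this cannot be avoided. The practical convergence of the Proportional-Integral (PI) strategy, for players subject only to disturbances with bounded derivative, follows from the same elementary lemma.
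\end{abstract}

\section{Introduction}
In a networked game, a player's cost may depend on actions that the player cannot observe. A standard remedy is to estimate those actions by a consensus protocol and to run gradient play on the estimates \cite{YeHu}. Physical players also suffer from disturbances and modeling errors, and several seeking strategies take these into account. For example, disturbances generated by an exosystem were rejected in \cite{Romano}, and bounded disturbances acting on systems with uncertain parameters were treated in \cite{Huang}.

Ye \cite{Ye} allowed an unknown term that couples the dynamics of all the players, and estimated it together with the disturbance by an extended state observer. The main result, \cite[Theorem 2]{Ye}, asserts semiglobal asymptotic convergence when the observer is of RISE type \cite{Xian}. Its proof, the only one we know of, uses a filtered error and a five-term Lyapunov function. One term is an integral along the trajectory, whose sign is obtained from a separate lemma \cite{Hu}. The cross terms are then absorbed using three auxiliary parameters. Moreover, the estimates hold on a compact set that is fixed before the signum gain is selected, although the observation error can peak without bound as that gain grows (see Remark \ref{rem_peak}). \textbf{The purpose of this paper is to prove the theorem, for its whole range of gains, in coordinates where this peak does no harm.}

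The ingredients have precedents. The energy $\beta|e|+w^2/2$ is classical for second-order relay systems (see, e.g., \cite{Orlov}). Patil, Isaly, Xian and Dixon \cite{Patil22} replaced the integral term of the RISE analysis by a state-dependent function. Closest to our calculation, Patil \cite{Patil26} analyzed a RISE observer for a tracking problem with an energy containing $\beta|e|$ minus the product of $e$ and a bounded signal. The cancellation in \eqref{dW} below is the one used there. Regarding the observer's correction term as an integrable input to the controlled system is also a known idea in output feedback \cite{Praly}. What we add is to evaluate both the game and the unknown dynamics at the estimated actions, to scale each energy by its own signum gain, and to add the result to an unsquared norm of the game error. The contributions are as follows.
\begin{enumerate}
\item Theorem 2 of \cite{Ye} is proved with one Lyapunov function of two terms. No filtered dynamics, integral auxiliary function or Lyapunov matrix equation is needed. The hypotheses are slightly weaker: the unmodeled terms need only be $C^1$, and only the sum of each player's two linear observer gains must be large.
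\item The theorem is stated with the initial action error among the bounded quantities. We show that it is false if the gains must work for every initial action.
\item The lemma used for the game dynamics also gives the PI result \cite[Theorem 1]{Ye} and the sensor network corollaries of \cite{Ye}.
\end{enumerate}

Section \ref{s_pre} fixes the notation, and Section \ref{s_prob} describes the game. The strategies and theorems appear in Section \ref{s_main}. Section \ref{s_sensor} treats sensor networks, Section \ref{s_ex} contains the example, and Section \ref{s_conc} concludes. The proofs are collected in the Appendix.

\section{Preliminaries and Notations}\label{s_pre}
The communication graph has nodes $1,\dots,N$, where $N\ge2$, weights $a_{ij}\ge0$ with $a_{ii}=0$, and Laplacian $\mathcal L$. Doubly indexed quantities are stacked in lexicographic order. Let $H=\mathcal L\otimes I_N+\diag\{a_{ij}\}$. For an undirected graph, $H$ is symmetric and
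\[
q^THq=\tfrac12\sum_{i,j,k}a_{ik}(q_{ij}-q_{kj})^2+\sum_{i,j}a_{ij}q_{ij}^2 .
\]
If the graph is connected, the first sum vanishes only when $q_{ij}$ is independent of $i$. Since every node has a neighbor, the second then vanishes only when $q=0$. Thus $H$ is positive definite.

Notations: $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_1$ is the $1$-norm, $\one$ is the vector of ones, and $\partial_if_i=\partial f_i/\partial x_i$.

A \emph{solution} of a system containing $\sgn(e_i)$ is a locally absolutely continuous function that satisfies the equations almost everywhere (a.e.), with $\sgn(e_i)$ replaced by a measurable $s_i(t)$ such that
\begin{equation}\label{sel}
|s_i|\le1,\qquad s_ie_i=|e_i|.
\end{equation}
This covers all Filippov solutions. For the systems below, a solution exists from every initial state, and it can be continued unless it becomes unbounded in finite time \cite[\S7]{Filippov}. We always consider maximal solutions.

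We also use Barbalat's lemma \cite[Lemma 8.2]{Khalil}: if $\phi$ is uniformly continuous on $[t_0,\infty)$ and $\int_{t_0}^t\phi$ has a finite limit, then $\phi(t)\to0$.

\section{Problem Formulation}\label{s_prob}
Player $i$ has an action $x_i\in\R$, a cost $f_i(x)$ to be minimized over $x_i$, and the dynamics
\begin{equation}\label{plant}
\dot x_i=u_i+z_i,\qquad z_i=\varsigma g_i(x)+d_i(t).
\end{equation}
Here $\varsigma\in\{0,1\}$, and neither $g_i$ nor $d_i$ is known. A Nash equilibrium is a profile at which no player can lower its cost by changing only its own action. The standing assumptions are those of \cite{Ye}.

\begin{Assumption}\label{A1}
Each $f_i$ is of class $C^2$.
\end{Assumption}
\begin{Assumption}\label{A2}
For some $m>0$, the map $\Upsilon=(\partial_if_i)_{i=1}^N$ satisfies
$(x-x')^T(\Upsilon(x)-\Upsilon(x'))\ge m\|x-x'\|^2$ for all $x,x'\in\R^N$.
\end{Assumption}
\begin{Assumption}\label{A3}
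The graph is undirected and connected.
\end{Assumption}

A continuous strongly monotone map of $\R^N$ has exactly one zero \cite[Theorem 2.3.3]{FP}. Since each $f_i$ is convex in $x_i$, the zero $x^*$ of $\Upsilon$ is the unique Nash equilibrium.

\section{Main Results}\label{s_main}
In both strategies of \cite{Ye}, player $i$ keeps an estimate $y_i=(y_{ij})_{j=1}^N$ of $x$ and estimates $\hat x_i,\hat z_i$ of $x_i,z_i$. It applies
\begin{equation}\label{ctrl}
\begin{aligned}
u_i&=-\partial_if_i(y_i)-\hat z_i,\\
\dot y_{ij}&=-\theta\bar\theta_{ij}\Big(\sum_{k}a_{ik}(y_{ij}-y_{kj})+a_{ij}(y_{ij}-x_j)\Big),
\end{aligned}
\end{equation}
where the $\bar\theta_{ij}>0$ are fixed and $\theta>0$ is a gain. With $\bar\Theta=\diag\{\bar\theta_{ij}\}$, the second line reads $\dot y=-\theta\bar\Theta H(y-\one\otimes x)$. The errors are
\[
\zeta_1=x-\hat x,\quad \zeta_2=z-\hat z,\quad \eta=y-\one\otimes x,\quad \xi=x-x^*,
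\]
and $\E=(\zeta_1,\zeta_2,\eta,\xi)$.

\subsection{The strategy with a smooth state observer}
Let $\varsigma=0$. For fixed $k_{i1},k_{i2}>0$ and a gain $\sigma>0$, the PI observer is
\begin{equation}\label{PI}
\begin{aligned}
\dot{\hat x}_i&=u_i+\hat z_i+\sigma k_{i1}(x_i-\hat x_i),\\
\dot{\hat z}_i&=\sigma^2k_{i2}(x_i-\hat x_i).
\end{aligned}
\end{equation}

\begin{Assumption}\label{A4}
Each $d_i$ is of class $C^1$, and $\dot d_i$ is bounded on $[t_0,\infty)$.
\end{Assumption}

\begin{Theorem}\label{th1}
Let Assumptions \ref{A1}--\ref{A4} hold and $\varsigma=0$. Given $v_1,v_2>0$, there are $\theta^*(v_1)$ and $\sigma^*(v_2)$ with the following property. For all $\theta>\theta^*$ and $\sigma>\sigma^*$ there is a $\bar T$ such that every solution of \eqref{plant}--\eqref{PI} with $\|\E(t_0)\|\le v_1$ exists on $[t_0,\infty)$ and satisfies $\|\E(t)\|\le v_2$ for $t\ge\bar T$. If the $\partial_if_i$ are globally Lipschitz, $\theta^*$ can be taken independent of $v_1$.
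\end{Theorem}
\begin{proof}
The proof is given in Appendix \ref{p_th1}.
\end{proof}

\subsection{The strategy with an asymptotic state observer}
Let $\varsigma=1$. For positive gains $k_i^s,c_i,\beta_i$, the RISE observer is
\begin{equation}\label{RISE}
\begin{aligned}
\dot{\hat x}_i&=u_i+\hat z_i+(k_i^s+c_i)(x_i-\hat x_i),\\
\dot{\hat z}_i&=k_i^sc_i(x_i-\hat x_i)+\beta_i\sgn(x_i-\hat x_i).
\end{aligned}
\end{equation}
We write $k_s,c,\beta$ for the corresponding diagonal matrices, and put $\alpha=k_s+c=\diag\{\alpha_i\}$.

\begin{Assumption}\label{A5}
Each $g_i$ is of class $C^1$. Each $d_i$ is of class $C^2$, and $|\dot d_i|,|\ddot d_i|\le\bar d$ on $[t_0,\infty)$ for some constant $\bar d$.
\end{Assumption}

\begin{Theorem}\label{th2}
Let Assumptions \ref{A1}--\ref{A3} and \ref{A5} hold and $\varsigma=1$. Given $v_1>0$, there are thresholds $\theta^*(v_1)$, $\alpha^*(v_1,\theta)$ and $\beta^*(v_1,k_s,c)$ with the following property. If
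\[
\theta>\theta^*,\qquad k_i^s+c_i\ge\alpha^*,\qquad \beta_i\ge\beta^*\qquad\text{for all }i,
\]
then every solution of \eqref{plant}, \eqref{ctrl}, \eqref{RISE} with $\|\E(t_0)\|\le v_1$ exists on $[t_0,\infty)$, and $\E(t)\to0$ as $t\to\infty$.
\end{Theorem}
\begin{proof}
The proof is given in Appendix \ref{p_th2}.
\end{proof}

\begin{Remark}\label{rem_cmp}
In \cite[Theorem 2]{Ye}, the gains $\theta,k_i^s,c_i,\beta_i$ are chosen in this order, each above a threshold that depends on the earlier ones. This is recovered by taking $\alpha^*$ as the threshold for $k_i^s$ and any positive number as that for $c_i$. The statement there concerns $\E_f=(\zeta_1,\zeta_2,\eta,\gamma)$, where $\gamma=\dot\zeta_1+c\zeta_1=\zeta_2-k_s\zeta_1$. Clearly $\E\to0$ implies $\E_f\to0$, and $\|\E\|\le\|(\E_f,\xi)\|$. As printed, $\E_f$ does not contain $\xi$, although the proof in \cite{Ye} uses constants that require a bound on $\xi$. We therefore read the hypothesis as bounding $\xi(t_0)$ as well. Section \ref{s_ex} shows that the statement is false otherwise.
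\end{Remark}

\begin{Remark}\label{rem_peak}
The error $\zeta_2$ cannot be bounded uniformly in $\beta$. Indeed, let $g=0$, $d=0$ and $\zeta_{i1}(t_0)\neq0$, and fix the other gains. If $\zeta_{i2}$ had a bound independent of $\beta_i$, then $\zeta_{i1}$ would keep its sign for a time independent of $\beta_i$. During that time $\zeta_{i2}$ would move monotonically at speed at least $\beta_i$, which contradicts the bound for large $\beta_i$. Hence no compact set chosen before $\beta$ contains all the trajectories of $\E_f$. Our proof avoids this obstacle because $\zeta_2$ enters the equation for $x$ but not the equation for $\hat x$.
\end{Remark}

\section{Application to Mobile Sensor Networks}\label{s_sensor}
In the connectivity game of \cite{Stankovic}, as modified in \cite{Ye}, sensor $i$ has a position $x_i\in\R^2$ and the cost
\begin{equation}\label{sensor}
f_i(x)=x_i^Tr_{ii}x_i+x_i^Tr_i+b_i+\sum_{j\neq i}c_{ij}\|x_i-x_j\|^2 .
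\end{equation}
Here $c_{ij}\ge0$, and $r_{ii}$ is symmetric, positive definite and strictly diagonally dominant. The strategies are applied to each coordinate. Assumption \ref{A2} is not imposed.

\begin{Corollary}\label{cor}
Consider the game \eqref{sensor} under Assumption \ref{A3}. If $\varsigma=0$ and Assumption \ref{A4} holds, the conclusion of Theorem \ref{th1} holds with $\theta^*$ independent of $v_1$. If $\varsigma=1$ and Assumption \ref{A5} holds, the conclusion of Theorem \ref{th2} holds.
\end{Corollary}
\begin{proof}
The proof is given in Appendix \ref{p_cor}.
\end{proof}

\section{An Example}\label{s_ex}
This section only justifies the reading adopted in Remark \ref{rem_cmp}. It is not used in the proofs.

\begin{Example}
Let $N=2$, $a_{12}=a_{21}=1$, $f_i=x_i^2/2$, $g_1=x_1^2-x_2$, $g_2=0$, $d=0$ and $t_0=0$. All the assumptions hold. Fix any positive gains in \eqref{ctrl} and \eqref{RISE}, and start from
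\[
x=\hat x=y_1=y_2=(0,X),\qquad \hat z=(-X,0),
\]
so that $\E_f(0)=0$. For all large $X$, every solution escapes in finite time.
\end{Example}

To verify this, let $e_2=x_2-\hat x_2$. The function $\frac12\hat z_2^2+\frac12k_2^sc_2e_2^2+\beta_2|e_2|$ is nonincreasing and starts at zero, so $\hat z_2\equiv0$. Thus $(x_2,y_{12},y_{22})$ solves a linear system with initial value $X(1,1,1)$, and $\dot x_2(0)=-X$. Consequently $X-x_2\ge Xt/2$ on an interval $[0,\tau]$, where $\tau\in(0,1]$ does not depend on $X$.

Suppose that a solution exists on $[0,\tau]$, and put $S(t)=\int_0^tx_1^2$. The vector $(y_{11},y_{21},\hat x_1,\hat z_1+X)$ starts at zero and solves a linear system with inputs $x_1$ and $s_1$. Hence, with $C,C'$ independent of $X$,
\[
|y_{11}+\hat z_1+X|\le C\int_0^t(1+|x_1|)\le C't+S/2 .
\]
It follows that $\dot x_1\ge x_1^2+(X/2-C')t-S/2$. For $X\ge4C'$, integration gives $x_1\ge S/2+Xt^2/8$. Therefore $S(\tau/2)\ge X^2(\tau/2)^5/320$ and $\dot S\ge S^2/4$. Integrating the last inequality over $[\tau/2,\tau]$ yields $S(\tau/2)\le8/\tau$, a contradiction for large $X$.

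\section{Conclusions}\label{s_conc}
For strongly monotone games on undirected connected graphs, and under the smoothness conditions stated above, semiglobal convergence of the RISE-based strategy reduces to one differential inequality in observer coordinates. The region on which it holds does not depend on the tunable gains. The signum gains may therefore be arbitrarily large and arbitrarily different from one player to another.

\appendix
\subsection{The unperturbed game dynamics}\label{p_lem}
For $p=(p_x,p_y)\in\R^N\times\R^{N^2}$, let $p_{y,i}\in\R^N$ be the $i$th block of $p_y$, and define
\[
G(p)=\big(\partial_if_i(x^*+p_x+p_{y,i})\big)_{i=1}^N .
\]
Then $G$ is locally Lipschitz, $G(p_x,0)=\Upsilon(x^*+p_x)$ and $G(0)=0$. Put $Jq=(q,-\one\otimes q)$ for $q\in\R^N$, and
\[
\Phi(p)=-JG(p)-\theta\,(0,\bar\Theta Hp_y).
\]
When $\zeta_2=0$, the pair $p=(\xi,\eta)$ obeys $\dot p=\Phi(p)$. We use the inner product $\langle p,p'\rangle=p_x^Tp_x'+p_y^T\bar\Theta^{-1}p_y'$ and its norm $\nt{\cdot}$. The next lemma is the usual estimate for consensus-based seeking \cite{YeHu,Ye}, written for the norm instead of its square.

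\begin{Lemma}\label{lem}
Let Assumptions \ref{A1}--\ref{A3} hold. For each $R>0$ there is a $\theta_R$ such that, if $\theta\ge\theta_R$ and $\dot p=\Phi(p)+h(t)$, then
\[
\tfrac{d}{dt}\nt p\le-\tfrac m2\nt p+\nt h
\]
at almost every time at which $\nt p\le R$. If $G$ is globally Lipschitz, $\theta_R$ does not depend on $R$.
\end{Lemma}
\begin{proof}
We have
\[
\langle p,\Phi(p)\rangle=-p_x^TG(p)+p_y^T\bar\Theta^{-1}(\one\otimes G(p))-\theta p_y^THp_y .
\]
Assumption \ref{A2} gives $p_x^TG(p_x,0)\ge m\|p_x\|^2$. On the ball $\nt p\le R$, the Lipschitz property bounds $\|G(p)-G(p_x,0)\|$ by a multiple of $\|p_y\|$, and $\|G(p)\|$ by a multiple of $\|p_x\|+\|p_y\|$. So there is a $b$, depending on $R$ only through the Lipschitz constant, such that
\begin{align*}
\langle p,\Phi(p)\rangle\le{}&-m\|p_x\|^2+b\|p_x\|\|p_y\|\\
&-(\theta\lambda_{\min}(H)-b)\|p_y\|^2 .
\end{align*}
By Young's inequality, this is at most $-\frac m2\nt p^2$ once $\theta\lambda_{\min}(H)\ge b+\frac{b^2}{2m}+\frac m2\|\bar\Theta^{-1}\|$. Where $p\ne0$, the claim follows from $\frac d{dt}\nt p=\langle p,\dot p\rangle/\nt p$. Where $p=0$, the function $\nt p$ has a minimum, so its derivative is zero whenever it exists.
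\end{proof}

\subsection{Proof of Theorem \ref{th1}}\label{p_th1}
Take $t_0=0$ and $\sigma\ge1$. The vectors $q=(\sigma\zeta_1,\zeta_2)$ and $p=(\xi,\eta)$ satisfy
\[
\dot q=\sigma\begin{bmatrix}-\diag\{k_{i1}\}&I_N\\-\diag\{k_{i2}\}&0\end{bmatrix}q+\begin{bmatrix}0\\ \dot d\end{bmatrix},\quad
\dot p=\Phi(p)+J\zeta_2 .
\]
The matrix is Hurwitz, since its characteristic polynomial is $\prod_i(s^2+k_{i1}s+k_{i2})$. By variation of constants, there are $K,\lambda>0$, independent of $v_1,\theta,\sigma$, such that $\nt{p(0)}\le Kv_1$ and
\[
\|(\zeta_1,\zeta_2)\|+\nt{J\zeta_2}\le\omega(t):=K\sigma v_1\exp(-\lambda\sigma t)+K/\sigma .
\]
Set $R=1+K(v_1+v_1/\lambda+2/m)$ and $\theta^*=\theta_R$. As long as $\nt p\le R$, Lemma \ref{lem} gives
\[
\nt{p(t)}\le Kv_1\exp(-\tfrac m2t)+\int_0^t\exp(-\tfrac m2(t-\tau))\,\omega(\tau)\,d\tau .
\]
The right side is at most $R-1$. Hence $\nt p$ never reaches $R$, and the solution and both bounds persist for all $t$. The two bounds tend to $K/\sigma$ and $2K/(m\sigma)$, so $\limsup_{t\to\infty}\|\E(t)\|\le K'/\sigma$, uniformly over the initial ball, with $K'$ independent of $v_1,\theta,\sigma$. Take $\sigma^*=\max\{1,K'/v_2\}$. The last assertion follows from that of Lemma \ref{lem}. \qed

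\subsection{Proof of Theorem \ref{th2}}\label{p_th2}
\emph{Observer coordinates.} Define
\begin{gather*}
e=x-\hat x,\qquad p=(\hat x-x^*,\,y-\one\otimes\hat x),\\
w=g(\hat x)+d-\hat z,\qquad \delta=g(x)-g(\hat x).
\end{gather*}
Thus $\zeta_1=e$, $\zeta_2=w+\delta$ and $(\xi,\eta)=p+Je$. By \eqref{ctrl} and \eqref{RISE}, $\dot{\hat x}=-G(p)+\alpha e$, and therefore
\begin{equation}\label{loop}
\begin{aligned}
\dot p&=\Phi(p)+h,\\
\dot e&=-\alpha e+w+\delta,\\
\dot w&=\dot d-\beta s+\rho ,
\end{aligned}
\end{equation}
where $s$ satisfies \eqref{sel} and
\begin{align*}
h&=J\alpha e+\theta\,(0,\bar\Theta H(\one\otimes e)),\\
\rho&=\tfrac{\partial g}{\partial x}(\hat x)\,(\alpha e-G(p))-k_sc\,e .
\end{align*}
Note that $h$, $\delta$ and $\rho$ involve neither $w$ nor $\beta$. We will choose $\alpha_i\ge\theta$ and $\beta_i\ge\max\{1,2\bar d\}$. The first condition gives
\begin{equation}\label{hb}
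\nt h\le\kappa\|\alpha e\|_1 ,
\end{equation}
where $\kappa\ge1$ depends only on the graph and $\bar\Theta$.

\emph{The Lyapunov function.} Let
\[
V=\nt p+4\kappa W,\qquad
W=\sum_i\Big(|e_i|+\frac{w_i^2/2-\dot d_ie_i}{\beta_i}\Big).
\]
Since $\beta_i\ge1$ and $|\dot d_i|\le\beta_i/2$,
\begin{equation}\label{Wb}
\tfrac12\|e\|_1+\sum_i\frac{w_i^2}{2\beta_i}\le W\le\tfrac32\|e\|_1+\tfrac12\|w\|^2 .
\end{equation}
The vectors $p,e,w$ are continuous functions of $\E$ that do not involve the gains. Hence there is an $R$, depending on $v_1$ but not on $\theta,k_s,c,\beta$, such that $\|\E(t_0)\|\le v_1$ implies $V(t_0)<R$.

We have $\frac d{dt}|e_i|=s_i\dot e_i$ a.e., because both sides vanish at a zero of $e_i$ where $|e_i|$ is differentiable. In $\dot W$, the term $(s_i-\dot d_i/\beta_i)w_i$ cancels $w_i(\dot d_i-\beta_is_i)/\beta_i$. What remains is
\begin{align}
\dot W&=\sum_i\Big[\Big(s_i-\frac{\dot d_i}{\beta_i}\Big)(\delta_i-\alpha_ie_i)+\frac{w_i\rho_i-\ddot d_ie_i}{\beta_i}\Big]\notag\\
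&\le-\tfrac12\|\alpha e\|_1+\tfrac32\|\delta\|_1+\tfrac12\|e\|_1+\sum_i\frac{|w_i|}{\beta_i}|\rho_i| ,\label{dW}
\end{align}
where we used \eqref{sel} and $|\dot d_i|,|\ddot d_i|\le\beta_i/2$.

\emph{Choice of the gains.} When $V\le R$, \eqref{Wb} gives
\begin{equation}\label{reg}
\nt p\le R,\qquad \|e\|_1\le R,\qquad \frac{|w_i|}{\beta_i}\le\sqrt{\frac R{\beta_i}} .
\end{equation}
In particular, $x$ and $\hat x$ lie in a ball determined by $R$. As $g$ is $C^1$, $G$ is locally Lipschitz and $G(0)=0$, there are constants $L(R)$ and $M(R,k_s,c)$ such that, when $V\le R$,
\begin{equation}\label{LM}
\|\delta\|_1\le L\|e\|_1,\qquad \|\rho\|_1\le M(\nt p+\|e\|_1).
\end{equation}
Put $\mu=\min\{m/4,1\}$ and
\begin{gather*}
\theta^*=\theta_R,\qquad \alpha^*=\max\{\theta,\,6L+4\},\\
\beta^*=\max\{1,\,2\bar d,\,R(4\kappa M/\mu)^2\}.
\end{gather*}
Lemma \ref{lem}, \eqref{hb} and \eqref{dW}--\eqref{LM} now yield, at almost every time at which $V\le R$,
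\begin{align}
\dot V\le{}&-\tfrac m2\nt p-\kappa\|\alpha e\|_1+\kappa(6L+2)\|e\|_1\notag\\
&+4\kappa M\sqrt{R/\beta^*}\,(\nt p+\|e\|_1)\notag\\
\le{}&-\mu(\nt p+\|e\|_1).\label{dV}
\end{align}

\emph{Convergence.} By \eqref{dV}, $V$ never reaches $R$. So $p,e,w$ are bounded, and the solution exists on $[t_0,\infty)$. By \eqref{loop}, their derivatives are bounded as well. Integrating \eqref{dV} shows that $\nt p+\|e\|_1$ is integrable, and Barbalat's lemma gives $p\to0$ and $e\to0$. The function $\dot e=-\alpha e+w+\delta$ is Lipschitz in $t$ and its integral converges, so the same lemma gives $\dot e\to0$. Hence $\zeta_1=e$, $\zeta_2=\dot e+\alpha e$ and $(\xi,\eta)=p+Je$ all tend to zero. \qed

\subsection{Proof of Corollary \ref{cor}}\label{p_cor}
The pseudo-gradient of \eqref{sensor} is affine. Its matrix $\mathcal R$ is strictly row diagonally dominant with positive diagonal, so $-\mathcal R$ is Hurwitz by Gershgorin's theorem. Thus $\Upsilon$ has a unique zero $x^*$, which is the Nash equilibrium because each $f_i$ is convex in $x_i$. As in \cite{Ye}, take a symmetric positive definite $\Gamma$ with $\Gamma\mathcal R+\mathcal R^T\Gamma=2I$. Replace $p_x^Tp_x'$ by $p_x^T\Gamma p_x'$ in the inner product, and $H,\bar\Theta$ by $H\otimes I_2,\bar\Theta\otimes I_2$. With $m=1/\lambda_{\max}(\Gamma)$,
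\[
p_x^T\Gamma G(p_x,0)=\|p_x\|^2\ge m\,p_x^T\Gamma p_x .
\]
The proof of Lemma \ref{lem} therefore applies with $p_x$ measured in this norm, and $G$ is globally Lipschitz. The proofs of Theorems \ref{th1} and \ref{th2} use monotonicity only through that lemma. They carry over with the sums taken over all $2N$ coordinates and with constants that may depend on $\Gamma$. \qed

\end{document}
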